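# Self-calibrating bias correction for high-dimensional additive hazards regression with an unknown level of measurement error

Claude

*Autonomous unpublished manuscript*

## Abstract

Corrected estimating functions for additive hazards regression require the covariance matrix of the covariate errors. We ask how much of this matrix must be known when each subject is measured once, the error distribution is unspecified, and censoring is independent of the covariates. Because hazards are non-negative, the distribution of the true individual hazards is always identified. A family of candidate error covariances identifies the regression coefficients for every design if and only if it is totally ordered. In particular, the covariance is needed only up to scale. For high-dimensional sparse models, we estimate the unknown scale jointly with the coefficients by linear programming and recover the convergence rate available for a known covariance. A further correction gives uniformly valid root-$n$ confidence intervals, with no skewness or instrument-strength condition. Finally, we show that identification can fail under covariate-dependent censoring, and that without a lower bound on the signal the minimax rate for a single covariate is $(\log n)^{-1/2}$.

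**Keywords** Bias correction · Confidence interval · Errors in variables · High dimensions · Identifiability · Survival analysis

## 1 Introduction

Survival studies often record many biomarkers, each measured once and with error. Correcting the resulting bias usually requires the error covariance matrix $V$. Replicates may be unavailable, and an external estimate may describe the pattern of the errors but misstate their size.

For high-dimensional linear models, Loh and Wainwright (2012) and Datta and Zou (2017) obtained error bounds, and Belloni et al. (2017) constructed confidence bands. These methods take $V$ as known or estimable from additional information. Rudelson and Zhou (2017) estimated the error level from a single sample by assuming that the trace of the covariance of the true covariates is known.

Identification without such information has a long history in fixed dimensions. Reiersøl (1950) showed that normality is the obstruction in simple linear regression. Ben-Moshe (2021) treated multiple regression with independent or normal errors, and Schennach and Hu (2013) treated nonlinear regression on one covariate. Each of these results has exceptional models, near which estimation cannot be uniformly accurate (see also Gleser and Hwang 1987). Another approach recovers the error variance from the surrogate alone, assuming normal errors and a restricted covariate support (Schwarz and Van Bellegem 2010; Bertrand et al. 2019).

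For the additive hazards model, Kulich and Lin (2000) and Yan and Yi (2016) corrected the estimating function of Lin and Ying (1994) using validation data and replicates, respectively. Wang et al. (2022) developed estimation and inference in high dimensions for a known $V$, and pointed to the estimation of $V$ as a largely unexplored problem.

We ask how much of $V$ the survival data supply by themselves. Our contributions are twofold. First, we characterize the knowledge of $V$ that guarantees identification: any two candidate matrices must be comparable in the semidefinite order. There is then no exceptional covariate or error distribution. Second, we make this quantitative with constants free of the dimension. We stop the corrected estimating function of Wang et al. (2022) at interim times, and prove that a bounded combination of these equations isolates the error level. This yields estimation and root-$n$ inference when all $p\gg n$ covariates are mismeasured and the error level is unknown.

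Section 2 gives the identification theorem and the first-step estimator. Section 3 constructs tests and confidence intervals. Section 4 shows that two of our conditions cannot be removed, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Additive Hazards Regression with Unknown Error Covariance

### 2.1 Identification

Let $T$, $C$ and $Z\in\mathbb R^p$ be the failure time, censoring time and covariate. We observe independent copies of $X=\min(T,C)$, $\Delta=I(T\le C)$ and $W=Z+U$, where $\mathrm{Cov}(U)=V$. On the study period $[0,\tau]$, the hazard is

$$\lambda(t\mid Z)=\lambda_0(t)+Z^\top\beta_0. \tag{2.1}$$

Write $\Lambda_0(t)=\int_0^t\lambda_0(u)\,du$. Our standing assumption is the following.

**C0** $(T,Z)$, $C$ and $U$ are mutually independent, and $P(X\ge\tau)>0$. The vectors $Z$ and $U$ have finite second moments, $EU=0$, and $\mathrm{Cov}(Z)$ is nonsingular.

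A *structure* is a law of $(T,C,Z,U)$ satisfying (2.1) and C0. Two structures are *equivalent* if they give the same law of $(X,\Delta,W)$.

Since cumulative hazards are non-negative, the risk score $S=\beta_0^\top(Z-EZ)$ is bounded below. For every $t\ge0$ we can therefore define

$$E_tf(Z)=\frac{E\{f(Z)e^{-tS}\}}{Ee^{-tS}}.$$

Let $m(t)$ and $\Sigma(t)$ be the mean and covariance of $Z$ under $E_t$. For $t\le\tau$ this is the covariate law in the risk set, as in frailty theory (Vaupel et al. 1979). Survival does not select on $U$, so

$$E(W\mid X\ge t)=m(t),\qquad \mathrm{Cov}(W\mid X\ge t)=\Sigma(t)+V,\qquad m'(t)=-\Sigma(t)\beta_0. \tag{2.2}$$

The last identity holds for all $t\geq 0$.

**Theorem 1** *Consider two equivalent structures with coefficients $\beta_1,\beta_2$ and error covariances $V_1,V_2$.*

*(i) The random curve $\{\Lambda_0(t)+tZ^\top\beta_0:0\le t\le\tau\}$ has the same law under both structures.*

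*(ii) If $V_2-V_1$ is positive or negative semidefinite, then $\beta_1=\beta_2$.*

*(iii) If the moment generating function of $W$ is finite everywhere, then $(\beta_2-\beta_1)^\top Z$ and $\beta_1^\top Z$ are independent under the first structure.*

*Conversely, any two covariance matrices with an indefinite difference are the error covariances of two equivalent structures with normal errors and $\beta_1\ne\beta_2$.*

Thus a family of candidates for $V$ identifies $\beta_0$ in every structure exactly when it is totally ordered. In the linear errors-in-variables model with unknown residual variance, normal designs show that only a single candidate has this property.

Parts (i) and (iii) use no knowledge of $V$. By (iii), $\beta_0$ is identified under light tails whenever no nonzero linear combination of $Z$ is independent of the risk score. Part (i) relies on the additive form: without a model, survival data do not identify the distribution of individual hazards (Liu 2026).

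### 2.2 Estimation

We now consider the ordered family

$$V(v)=V_0+vR,\qquad v\ge0,$$

where $V_0$ and $R$ are known positive semidefinite matrices and $R$ has spectral norm one. Taking $V_0=0$ gives a covariance known up to scale, such as $vI_p$. Taking $R=e_1e_1^\top$, with $e_k$ the $k$-th basis vector, gives an exposure with unknown error variance.

Let $N(t)=I(X\le t,\Delta=1)$ and $Y(t)=I(X\ge t)$. Write $\mathbb P_n$ for the average over $n$ subjects, $\bar Y=\mathbb P_nY$, $\bar N=\mathbb P_nN$ and $\bar W=\mathbb P_n(YW)/\bar Y$. With $a^{\otimes2}=aa^\top$, define

$$B_n(t)=\mathbb P_n\int_0^tY(W-\bar W)^{\otimes2}du,\qquad b_n(t)=\mathbb P_n\int_0^t(W-\bar W)\,dN,\qquad d_n(t)=\int_0^t\bar Y\,du,$$

$$G_n(t;\beta,v)=\{B_n(t)-d_n(t)V(v)\}\beta-b_n(t).$$

At $t=\tau$ this is the estimating function of Wang et al. (2022), apart from a term $\tau/n$ in $d_n$. Put $y(t)=EY(t)$ and

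$$B(t)=\int_0^ty\,\Sigma\,du,\qquad b(t)=B(t)\beta_0,\qquad d(t)=\int_0^ty\,du.$$

If $V=V(v_0)$, the population version of $G_n$ is

$$G(t;\beta,v)=B(t)(\beta-\beta_0)-(v-v_0)\,d(t)R\beta. \tag{2.3}$$

Let $s_0$ be the number of nonzero entries of $\beta_0$, let $|\cdot|_r$ denote the $\ell_r$-norm, and set $\varepsilon_n=\sqrt{\log(np)/n}$. We fix $\tau$ and a constant $K\ge1$, and allow everything else to vary with $n$.

**C1** $y(\tau)\ge1/K$, and for $t\le\tau$ we have $\lambda(t\mid Z)\ge1/K$ and $E\lambda(t\mid Z)\le K$.

**C2** $\mathrm{Cov}(Z)\succeq I_p/K$. For every $a\in\mathbb R^p$, both $Ee^{a^\top(Z-EZ)}$ and $Ee^{a^\top U}$ are at most $e^{K|a|_2^2/2}$.

**C3** $V=V(v_0)$ for an unknown $v_0\ge0$, and $\beta_0^\top R\beta_0\ge1/K$.

**C4** $s_0\log(np)/\sqrt n\to0$.

Condition C1 controls the follow-up and the hazard. Condition C2 is the sub-Gaussian design condition also used by Belloni et al. (2017); it is stronger than the componentwise and restricted eigenvalue conditions of Wang et al. (2022). Condition C3 requires an overall effect of the mismeasured covariates, but individual coefficients may be arbitrarily small. Condition C4 is the usual sparsity requirement for debiasing.

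By (2.3), the derivatives of $\beta_0^\top G(t;\beta,v)$ at the truth are $b(t)$ in $\beta$ and $-d(t)\beta_0^\top R\beta_0$ in $v$. The next theorem says that a bounded combination over the times $t_j=j\tau/n$, $j=1,\dots,n$, nearly cancels the first derivative and preserves the second.

**Theorem 2** *Under conditions C0–C2, for every $\rho\in(0,1)$ there is a constant $\Gamma$, depending only on $(\rho,K,\tau)$, such that for all $n\ge\Gamma$ some $w\in\mathbb R^n$ satisfies*

$$|w|_1\le\Gamma,\qquad \sum_jw_jd(t_j)=1,\qquad \Big|\sum_jw_jb(t_j)\Big|_2\le\rho .$$

This theorem replaces the rank condition that higher-moment methods must assume. Its proof extrapolates the risk set far beyond $\tau$. Because $S$ is bounded below, the mean $m(t)$ can move only at rate $\sqrt t$, whereas a wrong value of $v$ predicts a drift that is linear in $t$.

Our estimator follows the Dantzig selector (Candès and Tao 2007). Choose constants $\rho\in(0,1)$ and $A>0$, and put $\delta=A\varepsilon_n$. For each $v$ in the grid $\{j/\sqrt n:0\le j\le n\}$, solve the linear program

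$$\ell(v)=\min\Big\{|\beta|_1:\ \max_j|G_n(t_j;\beta,v)|_\infty\le\delta\Big\}, \tag{2.4}$$

with $\ell(v)=\infty$ if it is infeasible. Let $\check v$ be the smallest grid point with $\ell(v)\le L_n$, where $L_n^2=\sqrt n/\log(np)$. Let $\hat v$ minimize $\ell(v)$ over the grid points $v\le\check v+\rho$, and let $\hat\beta$ solve (2.4) at $\hat v$. The pilot $\check v$ excludes spurious roots caused by overcorrection. Here and below, estimators are set to zero when their definitions fail.

We call $(\rho,A)$ *admissible* if $\rho\le\rho_0(K,\tau)$ and $A\ge A_0(\rho,K,\tau)$, for positive constants $\rho_0$ and $A_0$ determined by the proofs.

**Theorem 3** *Under conditions C0–C4 and for admissible $(\rho,A)$, with probability tending to one,*

$$|\hat\beta-\beta_0|_r=O(s_0^{1/r}\varepsilon_n)\quad(r=1,2),\qquad |\hat v-v_0|=O(\sqrt{s_0}\,\varepsilon_n).$$

For $p\ge n$, this is the rate $s_0^{1/r}\sqrt{\log p/n}$ that Wang et al. (2022) obtained, up to a truncation factor, with $V$ known.

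## 3 Hypothesis Test and Confidence Interval

We remove the regularization bias by Neyman orthogonality and sample splitting (Zhang and Zhang 2014; Chernozhukov et al. 2018). Suppose that there are three independent parts of the sample, each of size $n$. Let $\mathcal S_a$ denote coordinatewise soft thresholding at level $a$.

### 3.1 Construction of the Orthogonal Scores

From the first part, compute $\hat\beta$, $\hat v$, $\hat d=d_n(\tau)$ and

$$\hat w\in\arg\min\Big\{|w|_1:\ \sum_jw_jd_n(t_j)=1,\ \ \Big|\mathcal S_\delta\Big(\sum_jw_jb_n(t_j)\Big)\Big|_2\le2\rho\Big\}. \tag{3.1}$$

This program is convex, since $|\mathcal S_\delta(x)|_2$ is the distance from $x$ to $[-\delta,\delta]^p$. Put $\hat b=\mathcal S_\delta\{\sum_j\hat w_jb_n(t_j)\}$.

The projection direction for $v$ need not be sparse, so we need an approximate inverse of $B(\tau)$ that does not rely on sparsity. Javanmard and Montanari (2014) and Bradic et al. (2019) avoided such sparsity in regression with observed covariates. We combine a thresholded Richardson iteration (Cohen et al. 2002) with fresh data at every step (Agarwal et al. 2017).

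From the second part, take disjoint batches of sizes $\lfloor n/(2l^2)\rfloor$ for $l\le l_n=\lceil\log^2n\rceil$. Let $D_l$ be the matrix $B_n(\tau)-d_n(\tau)V(\hat v)$ computed from batch $l$. For $x\in\mathbb R^p$, set

$$z_0=x,\qquad z_l=\mathcal S_{l\delta|z_{l-1}|_2}\{(I_p-\rho D_l)z_{l-1}\},\qquad \mathcal N(x)=\rho\sum_{l=0}^{l_n-1}z_l.$$

Let $\hat\xi=\mathcal N(\hat b)$, $\hat\varphi_k=\mathcal N(e_k)$ and $\hat J=(\hat\beta-\hat d\hat\xi)^\top R\hat\beta$. For $f:[0,\tau]\to\mathbb R^p$, define

$$\mathcal L_0f=\hat J^{-1}\Big\{\sum_j\hat w_j\hat\beta^\top f(t_j)-\hat\xi^\top f(\tau)\Big\},\qquad \mathcal L_kf=-\hat\varphi_k^\top f(\tau)+\hat d\,\hat\varphi_k^\top R\hat\beta\;\mathcal L_0f\quad(k\ge1).$$

### 3.2 Inference for One or Multiple Parameters

Write $\theta=(v_0,\beta_0^\top)^\top$ and $\hat\theta=(\hat v,\hat\beta^\top)^\top$, with coordinates indexed by $0,\dots,p$. Computing $G_n$ from the third part, define

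$$\tilde\theta_k=\hat\theta_k+\mathcal L_kG_n(\cdot\,;\hat\beta,\hat v).$$

For $k\ge1$, the first term of $\mathcal L_k$ is the usual second-step correction, and the other term accounts for the estimated error level.

To estimate the variance, we use the residuals of Wang et al. (2022), stopped at time $t$ and computed from the third part:

$$\hat g(t)=\int_0^t(W-\bar W)\{YW^\top\hat\beta\,du+Y\,d\hat\Lambda_0-dN\}-\min(X,t)V(\hat v)\hat\beta,$$

where $d\hat\Lambda_0=d\bar N/\bar Y-\bar W^\top\hat\beta\,du$. For an index set $\mathcal I\subset\{0,\dots,p\}$, let $\hat\Omega=\mathbb P_n\{(\mathcal L_k\hat g)_{k\in\mathcal I}\}^{\otimes2}$.

**Theorem 4** *Assume conditions C0–C4, let $(\rho,A)$ be admissible, and let $|\mathcal I|$ be fixed. With probability tending to one, the eigenvalues of $\hat\Omega$ lie between two positive constants. Moreover,*

$$\sqrt n\,\hat\Omega^{-1/2}(\tilde\theta_{\mathcal I}-\theta_{\mathcal I})\xrightarrow{\mathcal D}N(0,I_{|\mathcal I|}).$$

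For $\mathcal I=\{k\}$, the interval $\tilde\theta_k\pm z_{1-\alpha/2}(\hat\Omega/n)^{1/2}$, with $z_{1-\alpha/2}$ the normal quantile, has asymptotic coverage $1-\alpha$. Larger sets give Wald tests with $|\mathcal I|$ degrees of freedom. The theorem holds along every sequence of structures satisfying the conditions, so these procedures are uniformly valid. Taking $k=0$ tests an assumed error level without replicates.

## 4 Necessity of the Conditions

### 4.1 Covariate-Dependent Censoring

When $V$ is known, it suffices that $T$ and $C$ be independent given $Z$. That assumption does not suffice for Theorem 1, even with $p=1$ and symmetric errors.

Let $\epsilon_1,\epsilon_2$ be independent random signs, and let $U_0$ be an independent standard normal variable. Consider

$$(Z,U,\beta_0)=(\epsilon_1+\epsilon_2,\ U_0,\ 1/2)\qquad\text{and}\qquad (Z,U,\beta_0)=(\epsilon_1,\ \epsilon_2+U_0,\ 1).$$

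In each case let $T$ and $C$ be conditionally independent with hazards $2+\beta_0Z$ and $2-\beta_0Z$. Then $W$ is the same in both cases, and $X$ is exponential with rate 4 and independent of $(\Delta,W)$. By exchangeability of the signs, both cases give

$$P(\Delta=1\mid W)=\tfrac12+\tfrac14E(\epsilon_1\mid W).$$

The observed laws coincide, although the coefficients differ and the error variances are ordered.

### 4.2 Weak Signals

When $\beta_0$ is small, non-negativity of the hazard restricts only the far tail of $Z$. The next theorem gives the exact cost of dropping the signal bound in C3.

**Theorem 5** *Let $\mathcal P$ consist of all structures with $p=1$ that satisfy C1 and C2, where $K$ is sufficiently large given $\tau$. There are constants $c_1,c_2>0$ such that every estimator $\bar\beta$ satisfies*

$$\liminf_{n\to\infty}\ \sup_{\mathcal P}P\big(|\bar\beta-\beta_0|\ge c_1/\sqrt{\log n}\big)\ge\tfrac12,$$

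*and some estimator $\bar\beta$ satisfies $\sup_{\mathcal P}P(|\bar\beta-\beta_0|>c_2/\sqrt{\log n})\to0$.*

Uniform consistency therefore survives without C3, whereas it is impossible in the linear model over a class containing the normal designs. Uniform root-$n$ accuracy does not survive.

## 5 Discussion

Under independent censoring, additive hazards data determine the coefficients once the error covariance is known up to scale. If the mismeasured covariates have an overall effect, the unknown scale changes neither the estimation rate nor the order of the interval length.

The cost lies in the constants. Theorem 2 uses extrapolation, and the proof of Theorem 5 shows that weak effects with nearly normal covariates require very large samples for any method. Our results are theoretical. We have not studied finite-sample performance, the admissible tuning constants depend on $K$, and we make no claim of efficiency. Data-driven tuning and variance-minimizing weights remain open.

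## Appendix: Proofs of Theorems

We write $a\lesssim b$ when the implied constant depends only on $(K,\tau)$. Constants in $O(\cdot)$ may also depend on $\rho$, $A$ and $|\mathcal I|$.

**Proof of Theorem 1** In each structure $S$ is bounded below. Hence $m$ and $\Sigma$ are continuous on $[0,\infty)$ and analytic on $(0,\infty)$, and

$$\int_0^\infty\beta_0^\top\Sigma(t)\beta_0\,dt=-\lim_{t\to\infty}E_tS<\infty. \tag{A.1}$$

Let $Q=V_2-V_1$. By (2.2) and analytic continuation, for all $t\ge0$,

$$\Sigma_1(t)-\Sigma_2(t)=Q,\qquad \Sigma_1(t)\beta_1=\Sigma_2(t)\beta_2. \tag{A.2}$$

It follows that

$$\beta_1^\top Q\beta_2=\beta_2^\top\Sigma_2(t)\beta_2-\beta_1^\top\Sigma_1(t)\beta_1.$$

The left side is constant and the right side is integrable by (A.1), so both vanish.

The two functions $\log Ee^{-tS}$ thus have equal second derivatives. Their values and first derivatives at zero vanish, so $S$ has the same law in both structures. Independent censoring identifies $P(T>t)=e^{-\Lambda_0(t)-t\beta_0^\top EZ}Ee^{-tS}$ on $[0,\tau]$. It therefore identifies $\Lambda_0(t)+t\beta_0^\top EZ$, which proves (i).

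Put $h=\beta_2-\beta_1$. By (A.2), $\Sigma_1(0)h=Q\beta_2$ and $\Sigma_2(0)h=Q\beta_1$. Since $\beta_1^\top Q\beta_2=0$,

$$h^\top\Sigma_1(0)h=\beta_2^\top Q\beta_2,\qquad h^\top\Sigma_2(0)h=-\beta_1^\top Q\beta_1,\qquad \beta_1^\top\Sigma_1(0)h=0. \tag{A.3}$$

If $h\ne0$, the first two quantities are positive, so $Q$ is indefinite. This proves (ii).

For (iii) we differentiate a cumulant generating function to remove the error, as in Ben-Moshe (2021). Let $\kappa$ and $\kappa_U$ be the cumulant generating functions of $Z$ and $U$ in the first structure. The function

$$\partial_t\nabla_x\log E(e^{x^\top W}\mid X\ge t)=-\nabla^2\kappa(x-t\beta_1)\beta_1$$

is annihilated by $\partial_t+\beta_1^\top\nabla_x$. It is observable, so it is also annihilated by $\partial_t+\beta_2^\top\nabla_x$, and hence by $h^\top\nabla_x$. Thus $h^\top\nabla^2\kappa(x)\beta_1$ has zero gradient, and it vanishes at $x=0$ by (A.3). Consequently $\kappa(a\beta_1+a'h)=\kappa(a\beta_1)+\kappa(a'h)$ for all real $a,a'$, which is the asserted independence.

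For the converse, write $Q=Q_+-Q_-$ in terms of its positive and negative parts. Choose unit eigenvectors $e_+$ and $e_-$ of $Q$ with a positive and a negative eigenvalue, and let $\Pi$ project onto their orthogonal complement. Let $S$ be a random sign, and define, with independent summands,

$$Z_1=S(e_++e_-)+N(0,Q_++\Pi),\qquad Z_2=S(e_++e_-)+N(0,Q_-+\Pi).$$

Take $\beta_1=e_-$, $\beta_2=e_+$, $U_i\sim N(0,V_i)$, $\lambda_0=2$ and $C=\tau$. Both covariate covariances are nonsingular, and $\beta_i^\top Z_i=S$. Since $Q_++V_1=Q_-+V_2$, the pair $(S,W)$ has the same law in both structures. They are therefore equivalent. □

Our estimators are invariant under translation of $W$, so from now on we take $EZ=0$.

**Lemma 1** *Under C0–C2, $S\ge-K$, $|\beta_0|_2\lesssim1$, and $|m(t)|_2\le K\sqrt{2t}$ for all $t\ge0$. The eigenvalues of $B(\tau)$ and of $\Sigma(t)$, $t\le\tau$, lie between positive constants depending only on $(K,\tau)$. Under C3, also $v_0\le K$.*

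*Proof* We have $S=\lambda(t\mid Z)-E\lambda(t\mid Z)\ge-K$. Since $ES=0$, this gives $E|S|\le2K$. By Hölder's inequality and C2,

$$|\beta_0|_2^2/K\le ES^2\le(E|S|)^{2/3}(ES^4)^{1/3}\lesssim|\beta_0|_2^{4/3},$$

so $|\beta_0|_2\lesssim1$.

The density $e^{-tS}/Ee^{-tS}$ is at most $e^{Kt}$. Jensen's inequality gives

$$a^\top m(t)\le\log E_te^{a^\top Z}\le Kt+K|a|_2^2/2,$$

and taking $a=m(t)/K$ bounds $m(t)$. The density bound also gives $\Sigma(t)\preceq Ke^{K\tau}I_p$ for $t\le\tau$. For a unit vector $a$ and $\eta=a^\top\{Z-m(t)\}$,

$$K^{-2}\le(E\eta^2)^2\le E(\eta^2e^{-tS})\,E(\eta^2e^{tS})\lesssim a^\top\Sigma(t)a.$$

The bounds for $B(\tau)$ follow by integration. Finally, $v_0R\preceq V\preceq KI_p$. □

**Proof of Theorem 2** Choose $t_*\ge\tau$ with $K\sqrt{2/t_*}\le\rho/8$. By Lemma 1, $|m(t_*)|_2/t_*\le\rho/8$.

For an integer $q$, put $u_i=i\tau/q$, $0\le i\le q$. Let $\pi_i$ be the value at $t_*$ of the $i$-th Lagrange polynomial for these nodes. Let $f(t)$ be either $tEe^{-tS}$ or $E(a^\top Ze^{-tS})$ with $|a|_2=1$. The sub-Gaussian moment bounds for $S$ give, for some $c=c(K,\tau)$,

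$$\max_{[0,t_*]}|f^{(q+1)}|\le e^{Kt_*}(t_*+q+1)(c\sqrt q)^{q+1}.$$

The interpolation remainder formula yields

$$\Big|f(t_*)-\sum_i\pi_if(u_i)\Big|\le\frac{t_*^{q+1}}{(q+1)!}\max_{[0,t_*]}|f^{(q+1)}|.$$

This tends to zero as $q\to\infty$, uniformly over $a$, $p$ and the structure.

Set $\alpha_i=\pi_iEe^{-u_iS}/(t_*Ee^{-t_*S})$, and note that $Ee^{-t_*S}\ge1$. For some $q$ depending only on $(\rho,K,\tau)$, we obtain

$$\Big|\sum_i\alpha_iu_i-1\Big|\le\frac14,\qquad \Big|\sum_i\alpha_im(u_i)\Big|_2\le\frac\rho4,\qquad \sum_i|\alpha_i|=O(1).$$

Let $\omega(u)=y(u)^{-1}\sum_i\alpha_iI(u\le u_i)$ on $[0,\tau]$. Since $y$ is monotone and at least $1/K$, the supremum norm and total variation of $\omega$ are $O(1)$. By (2.2),

$$\int_0^\tau\omega y\,du=\sum_i\alpha_iu_i,\qquad \int_0^\tau\omega\,db=-\sum_i\alpha_im(u_i).$$

Put $w_j=\omega(t_j)-\omega(t_{j+1})$, with $\omega(t_{n+1})=0$, so that $|w|_1=O(1)$. The functions $d$ and $b$ have bounded Lipschitz constants. By summation by parts, $\sum_jw_jd(t_j)$ and $\sum_jw_jb(t_j)$ differ from the two integrals by $O(1/n)$. For large $n$, the first sum is at least $1/2$ and the second has norm at most $\rho/2$. Dividing $w$ by the first sum completes the proof. □

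Let $M(t)=N(t)-\int_0^tY\lambda(u\mid Z)\,du$, which is a martingale when $(Z,U)$ is included in the initial information. Write $\bar M=\mathbb P_nM$, $H_n(t)=B_n(t)-B(t)-d(t)V$, and

$$g(t)=\int_0^t(W-m)\{YU^\top\beta_0\,du-dM\}-\min(X,t)V\beta_0.$$

For unit $a$, the variable $a^\top g(t)$ has mean zero and bounded sub-exponential norm. We also have the identity

$$G_n(t;\beta,v)-G(t;\beta,v)=H_n(t)\beta-\{d_n(t)-d(t)\}V(v)\beta-\{b_n(t)-b(t)\}. \tag{A.4}$$

**Lemma 2** *Assume C0–C2 and let $a,a'$ be fixed unit vectors. The following bounds do not depend on their choice.*

*(i) Let $t\le\tau$, and consider a sample of size $n'\le n$ with $\log(np)/n'\to0$. With probability $1-O\{(np)^{-4}\}$,*

$$|d_{n'}(t)-d(t)|+|a^\top\{b_{n'}(t)-b(t)\}|+|a^\top H_{n'}(t)a'|\lesssim\sqrt{\log(np)/n'}.$$

*(ii) If $V=V(v_0)$, then $\sup_{t\le\tau}|a^\top\{G_n(t;\beta_0,v_0)-\mathbb P_ng(t)\}|=O_P(1/n)$.*

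*Proof* Let $f$ be an integrable function of one subject's variables, and let $\epsilon_i$ be independent random signs. Given the data, $\sum_i\epsilon_iY_i(u)f_i$ runs through partial sums as $u$ decreases. Symmetrization and Lévy's inequality (van der Vaart and Wellner 1996) therefore give, for convex nondecreasing $\Psi\ge0$,

$$E\Psi\Big(\sup_u|(\mathbb P_n-E)Y(u)f|\Big)\le2E\Psi\Big(\frac2n\Big|\sum_i\epsilon_if_i\Big|\Big). \tag{A.5}$$

For $f=1$, $a^\top W$ and $\beta_0^\top U$, the supremum thus has sub-Gaussian tails on the scale $n^{-1/2}$. Outside an event of exponentially small probability, $\bar Y\ge1/(2K)$ on $[0,\tau]$. There the same tail bound holds for $\sup_u|a^\top(\bar W-m)|$.

Now write

$$B_n(t)=\mathbb P_n\int_0^tY(W-m)^{\otimes2}du-\int_0^t\bar Y(\bar W-m)^{\otimes2}du,$$

$$b_n(t)=\mathbb P_n\int_0^t(W-m)\,dN-\int_0^t(\bar W-m)\,d\bar N.$$

The leading terms have means $B(t)+d(t)V$ and $b(t)$. In fixed directions their summands have bounded sub-exponential norms. Bernstein's inequality and the preceding bounds, applied at sample size $n'$, prove (i).

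Since $\mathbb P_n\{Y(W-\bar W)\}=0$,

$$G_n(t;\beta_0,v_0)-\mathbb P_ng(t)=-\int_0^t(\bar W-m)\{\mathbb P_n(YU^\top\beta_0)\,du-d\bar M\}.$$

In direction $a$, the first integral is $O_P(1/n)$ by (A.5). The second is a local martingale with predictable variation

$$n^{-1}\int_0^\tau\{a^\top(\bar W-m)\}^2\,\mathbb P_n\{Y\lambda(u\mid Z)\}\,du=O_P(n^{-2}).$$

Lenglart's inequality proves (ii). □

**Proof of Theorem 3** Apply Lemma 2(i) at all $t_j$ and in the directions $e_1,\dots,e_p,\beta_0$. By (A.4), for $A$ large enough and with probability tending to one,

$$\max_j|G_n(t_j;\beta,v)-G(t_j;\beta,v)|_\infty\le\tfrac12\delta(1+|\beta-\beta_0|_1) \tag{A.6}$$

for all $\beta$ and all $0\le v\le K+1$. We work on this event. Note that $|\beta_0|_1\lesssim\sqrt{s_0}=o(L_n)$ and $\delta L_n^2\to0$.

*Step 1: a bound for feasible pairs.* Let $(\beta,v)$ satisfy the constraint in (2.4), with $|\beta|_1\le L_n$ and $0\le v\le v_0+\rho$. Put

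$$h=\beta-\beta_0,\qquad \nu=v-v_0,\qquad \gamma=\beta_0^\top R\beta,\qquad \chi=2\delta(1+|h|_1).$$

By (A.6), $|G(t_j;\beta,v)|_\infty\le\chi$ for all $j$. Both $\alpha_1=\chi|h|_1$ and $\alpha_2=\Gamma\chi|\beta_0|_1$ are $O(\delta L_n^2)=o(1)$.

Multiply (2.3) by $\beta_0^\top$ and sum with the weights of Theorem 2. Separately, multiply (2.3) at $t=\tau$ by $h^\top$. This gives

$$|\nu\gamma|\le\rho|h|_2+\alpha_2, \tag{A.7}$$

$$h^\top B(\tau)h\le\alpha_1+\nu d(\tau)h^\top R\beta. \tag{A.8}$$

Since $\nu d(\tau)h^\top Rh\le\rho\tau|h|_2^2$, for small $\rho$ Lemma 1 and (A.8) imply $|h|_2^2\lesssim\alpha_1+|\nu||h|_2$. Hence

$$|h|_2^2\lesssim\alpha_1+\nu^2. \tag{A.9}$$

We claim that $|h|_2\lesssim\rho+o(1)$. If $\nu\ge0$, this follows from (A.9) and $\nu\le\rho$. If $\nu<0$, then

$$\nu h^\top R\beta=\nu\beta^\top R\beta-\nu\gamma\le|\nu\gamma|,$$

so (A.7) and (A.8) give $|h|_2^2\lesssim\rho|h|_2+o(1)$. This proves the claim.

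By C3 and the claim, $\gamma\ge1/(2K)$ for small $\rho$ and large $n$. Then (A.7) gives $|\nu|\le2K(\rho|h|_2+\alpha_2)$. Substituting into (A.9), and again taking $\rho$ small, we obtain

$$|h|_2^2+\nu^2\lesssim\alpha_1+\alpha_2^2. \tag{A.10}$$

*Step 2: the pilot.* Let $v_-$ be the largest grid point not exceeding $v_0$. By (2.3) and (A.6), $(\beta_0,v_-)$ is feasible for large $A$. Hence $\check v\le v_-$. Applying (A.10) to a solution at $\check v$ gives $\check v=v_0-o(1)$. Therefore $v_-\le\check v+\rho\le v_0+\rho$ for large $n$.

*Step 3: the rate.* Step 2 implies $|\hat\beta|_1\le|\beta_0|_1$, and Step 1 applies to $(\hat\beta,\hat v)$. The $\ell_1$-norm of $h=\hat\beta-\beta_0$ off the support of $\beta_0$ is at most its norm on the support, so $|h|_1\le2\sqrt{s_0}|h|_2$. Now (A.10) reads

$$|h|_2^2+\nu^2=O\big\{\sqrt{s_0}\,\delta|h|_2+s_0\delta^2+(s_0\delta+s_0^2\delta^2)|h|_2^2\big\}.$$

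Since $s_0\delta\to0$, the theorem follows. □

**Proof of Theorem 4** Write $h=\hat\beta-\beta_0$ and $\nu=\hat v-v_0$. The bounds in Steps 1–3 hold on an event that depends on the first two parts and has probability tending to one.

*Step 1: the weights.* Divide the weights of Theorem 2 by $\sum_jw_jd_n(t_j)=1+O(\varepsilon_n)$. By Lemma 2(i), for large $A$, every $w$ with $|w|_1\le2\Gamma$ satisfies

$$\Big|\sum_jw_j\{b_n(t_j)-b(t_j)\}\Big|_\infty\le\delta.$$

The rescaled weights are therefore feasible in (3.1). Consequently,

$$|\hat w|_1\le2\Gamma,\quad \sum_j\hat w_jd(t_j)=1+O(\varepsilon_n),\quad |\hat b|_2\le2\rho,\quad \Big|\hat b-\sum_j\hat w_jb(t_j)\Big|_\infty\le2\delta. \tag{A.11}$$

*Step 2: the approximate inverse.* Let $D=B(\tau)-\nu d(\tau)R$. For small $\rho$ and large $n$, we have $\zeta I_p\preceq D\preceq\rho^{-1}I_p$ with $\zeta=\zeta(K,\tau)>0$.

Let $x$ be $\hat b$ or $e_k$, $k\in\mathcal I\setminus\{0\}$. Batch $l$ is independent of $(z_{l-1},\hat v)$. Applying Lemma 2(i) conditionally and taking a union bound gives

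$$|(D_l-D)z_{l-1}|_\infty\le l\delta|z_{l-1}|_2\qquad\text{for all }l\le l_n.$$

Put $z_l^*=(I_p-\rho D)z_{l-1}$. The threshold is at least the error in each coordinate, so

$$|z_l|_2\le|z_l^*|_2\le(1-\rho\zeta)|z_{l-1}|_2,\qquad |z_l-z_l^*|_\infty\le2l\delta|z_{l-1}|_2.$$

Telescoping gives $D\mathcal N(x)=x-z_{l_n}+\sum_{l=1}^{l_n}(z_l-z_l^*)$. Since $(1-\rho\zeta)^{l_n}=o(\varepsilon_n)$,

$$|\mathcal N(x)|_2\le|x|_2/\zeta,\qquad |D\mathcal N(x)-x|_\infty=O(\varepsilon_n). \tag{A.12}$$

In particular $|\hat\xi|_2\le2\rho/\zeta$. By C3, $\hat J\ge1/(2K)$ for small $\rho$ and large $n$.

Each $\mathcal L_kf$ is thus a linear combination of terms $a^\top f(t_j)$, with coefficients of $\ell_1$-norm $O(1)$. The directions $a\in\{\hat\beta,\hat\xi,\hat\varphi_k\}$ have bounded Euclidean norms.

*Step 3: orthogonality.* For $x=(x_0,x_*^\top)^\top\in\mathbb R^{p+1}$, define $F_x(t)=B(t)x_*-x_0d(t)R\hat\beta$. We claim that

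$$\mathcal L_kF_x=-x_k+O(\varepsilon_n|x|_1+\sqrt{s_0}\,\varepsilon_n|x|_2),\qquad k\in\mathcal I. \tag{A.13}$$

By (A.11), $\mathcal L_0\{d(\cdot)R\hat\beta\}=1+O(\varepsilon_n)$. Hence $\mathcal L_k\{d(\cdot)R\hat\beta\}=O(\varepsilon_n)$ for $k\ge1$. Next,

$$\hat J\mathcal L_0\{B(\cdot)x_*\}=\Big\{\sum_j\hat w_jb(t_j)-D\hat\xi\Big\}^\top x_*+\sum_j\hat w_jh^\top B(t_j)x_*-\nu d(\tau)\hat\xi^\top Rx_*,$$

$$\hat\varphi_k^\top B(\tau)x_*=x_k+(D\hat\varphi_k-e_k)^\top x_*+\nu d(\tau)\hat\varphi_k^\top Rx_*.$$

Theorem 3, (A.11) and (A.12) now give (A.13).

*Step 4: linear expansion.* Condition on the first two parts. By (A.4),

$$G_n(t;\hat\beta,\hat v)=G_n(t;\beta_0,v_0)+F_{\hat\theta-\theta}(t)+H_n(t)h-\{d_n(t)-d(t)\}\{V(\hat v)\hat\beta-V\beta_0\}.$$

In each direction from Step 2, the last two terms are $O_P(\sqrt{s_0}\,\varepsilon_n^2)$ uniformly over the $t_j$, by Lemma 2(i). Apply $\mathcal L_k$, and use Lemma 2(ii), (A.13) and C4 to obtain

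$$\tilde\theta_k-\theta_k=\mathbb P_n\mathcal L_kg+O_P(s_0\varepsilon_n^2)=\mathbb P_n\mathcal L_kg+o_P(n^{-1/2}). \tag{A.14}$$

*Step 5: nondegeneracy.* The vector $(\mathcal L_kg)_{k\in\mathcal I}$ has conditional mean zero and bounded fourth moments. Let $\Omega$ be its conditional covariance.

Take a unit vector $x$ supported on $\mathcal I$, and put $\mathcal L=\sum_kx_k\mathcal L_k$. There is a step function $\psi$ such that $\mathcal Lf=\int_0^\tau\psi^\top df$ for $f=g$ and $f=F_x$. By (A.13), $\mathcal LF_x=-1+o(1)$. Since $F_x$ has a bounded derivative, $\int_0^\tau|\psi|_2^2\,du$ is bounded away from zero.

Averaging over $U$ gives $E(\mathcal Lg\mid Z,T,C)=-\int_0^\tau\psi^\top(Z-m)\,dM$. Thus, by C1 and Lemma 1,

$$x^\top\Omega x\ge\int_0^\tau E\big[Y\{\psi^\top(Z-m)\}^2\lambda(u\mid Z)\big]du\gtrsim\int_0^\tau|\psi|_2^2\,du.$$

The eigenvalues of $\Omega$ therefore lie between positive constants. Lyapunov's theorem and (A.14) prove the limit with $\Omega$ in place of $\hat\Omega$.

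*Step 6: variance estimation.* With $\bar U=\mathbb P_n(YU)/\bar Y$,

$$\hat\Lambda_0(t)-\Lambda_0(t)=\int_0^t\frac{d\bar M}{\bar Y}-\int_0^t(\bar U^\top\beta_0+\bar W^\top h)\,du.$$

This is $o_P(1)$ uniformly in $t$, by Lenglart's inequality and (A.5). The total variation of $\hat\Lambda_0$ is $O_P(1)$.

For each direction $a$ from Step 2, the difference $a^\top\{\hat g(t)-g(t)\}$ equals, up to $o(1)$,

$$-\int_0^ta^\top(\bar W-m)\{YW^\top\hat\beta\,du+Y\,d\hat\Lambda_0-dN\}+\int_0^tYa^\top(W-m)\{W^\top h\,du+d(\hat\Lambda_0-\Lambda_0)\}.$$

Integrate the last term by parts, using that $m$ is Lipschitz. Uniformly in $t$, the difference is then bounded by

$$o_P(1)(1+|W^\top\hat\beta|+|a^\top W|)+O(1)(1+|a^\top W|)|W^\top h|,$$

where the $o_P(1)$ factor is common to all subjects. The empirical mean square of this bound is $o_P(1)$, because $h$ is conditionally fixed and $|h|_2\to0$. Hence $\mathbb P_n(\mathcal L_k\hat g-\mathcal L_kg)^2=o_P(1)$. The Cauchy–Schwarz and Chebyshev inequalities give $\hat\Omega-\Omega=o_P(1)$. □

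**Proof of Theorem 5** *Lower bound.* We truncate the formal normal additive hazards model (cf. Aalen 1989). Let $a^2=1/(8\log n)$ and $C=\tau$. For $i=1,2$, take

$$Z\sim N(0,i),\qquad U\sim N(0,3-i),\qquad \beta_0=a/i,\qquad \lambda_0(t)=2+ta^2/i.$$

Given $Z$, assign density $\lambda(t\mid Z)e^{-\Lambda_0(t)-tS}$ to failure at $t\le\tau$, and mass $e^{-\Lambda_0(\tau)-\tau S}$ to censoring. This signed measure has total variation $\lesssim(1+|S|)e^{\tau|S|}$, and it is a probability measure when $|S|\le1$.

Let $\phi_j$ be the $N(0,j)$ density. Completing the square gives

$$\int e^{-\Lambda_0(t)-t\beta_0z}\phi_i(z)\phi_{3-i}(w-z)\,dz=e^{-2t}\phi_3(w+at).$$

The signed law of $(X,\Delta,W)$ is therefore the same for $i=1,2$.

Now condition $Z$ on $|S|\le1$. This gives two structures in $\mathcal P$ when $K$ is large enough. Before conditioning, $P(|S|>1)\le2e^{-1/(2a^2)}$. By the Cauchy–Schwarz inequality, conditioning changes each signed law by $O(e^{-1/(4a^2)})=O(n^{-2})$ in total variation. The two sample laws are thus at distance $O(1/n)$, while their coefficients differ by $a/2$. The events $\{|\bar\beta-a/i|<a/4\}$, $i=1,2$, are disjoint, which proves the lower bound.

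*Upper bound.* Let $\mu(x,t)$ and $\sigma^2(x,t)$ be the mean and variance of $W$ under weights proportional to $Y(t)e^{xW}$. With $\kappa$ and $\kappa_U$ the cumulant generating functions of $Z$ and $U$,

$$\mu(x,t)=\kappa'(x-t\beta_0)+\kappa_U'(x),\qquad \sigma^2(x,t)=\kappa''(x-t\beta_0)+\kappa_U''(x).$$

Put $r=\tau/2$ and define

$$J_1(x)=\mu(x,0)-2\mu(x,r)+\mu(x,\tau),\qquad J_2(x)=\int_0^r\{\sigma^2(x,t)-\sigma^2(x,t+r)\}\,dt.$$

The error terms cancel, and direct integration gives

$$J_1=\beta_0J_2,\qquad J_2=\beta_0\Phi',\qquad\text{where}\quad \Phi(x)=\int_0^r\!\!\int_0^r\kappa''\{x-(t+u)\beta_0\}\,dt\,du. \tag{A.15}$$

Let $x_n=c_3\sqrt{\log n}$. By C2 we can choose $c_3=c_3(K)>0$ so that $\{E(W^{2j}e^{2xW})\}^{1/2}\lesssim n^{1/20}$ for $|x|\le x_n$ and $0\le j\le3$. Applying (A.5), and integrating the derivative in $x$, gives

$$\max_{0\le j\le2}\ \sup_{|x|\le x_n,\ t\le\tau}|(\mathbb P_n-E)Y(t)W^je^{xW}|=O_P(x_nn^{-9/20}).$$

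Also $E\{Y(t)e^{xW}\}\ge e^{-K\tau}/K$, because $\kappa,\kappa_U\ge0$. Forming means and variances from these moments multiplies the error by at most $O(n^{1/10})$. The empirical versions $\hat J_1$ and $\hat J_2$ are therefore within $n^{-1/4}$ of $J_1$ and $J_2$ on $[-x_n,x_n]$, with probability tending to one uniformly over $\mathcal P$.

Let $\hat x$ maximize $|\hat J_2|$ on this interval. Set $\bar\beta=\hat J_1(\hat x)/\hat J_2(\hat x)$ if $|\hat J_2(\hat x)|>n^{-1/8}$, and $\bar\beta=0$ otherwise. In the first case, (A.15) gives $|\bar\beta-\beta_0|\lesssim n^{-1/8}$.

In the second case, $|J_2|\le2n^{-1/8}$ on the interval, and it remains to show $|\beta_0|\lesssim1/x_n$. By symmetry, suppose $\beta_0\ge1/x_n$. Lemma 1 gives $\Phi(0)\gtrsim1$, and (A.15) gives $|\Phi(x)-\Phi(0)|\le2x_n^2n^{-1/8}\to0$ on the interval. Since $Z\ge-K/\beta_0$, we have $-K/\beta_0\le\kappa'\le0$ on $(-\infty,0]$. Hence

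$$x_n\lesssim\int_{-x_n}^0\Phi(x)\,dx\le\frac{r^2K}{\beta_0},$$

which completes the proof. □

## References

Aalen OO (1989) A linear regression model for the analysis of life times. Stat Med 8:907–925

Agarwal N, Bullins B, Hazan E (2017) Second-order stochastic optimization for machine learning in linear time. J Mach Learn Res 18(116):1–40

Belloni A, Chernozhukov V, Kaul A (2017) Confidence bands for coefficients in high dimensional linear models with error-in-variables. arXiv:1703.00469

Ben-Moshe D (2021) Identification of linear regressions with errors in all variables. Econom Theory 37:633–663

Bertrand A, Van Keilegom I, Legrand C (2019) Flexible parametric approach to classical measurement error variance estimation without auxiliary data. Biometrics 75:297–307

Bradic J, Chernozhukov V, Newey WK, Zhu Y (2019) Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213

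Candès EJ, Tao T (2007) The Dantzig selector: statistical estimation when p is much larger than n. Ann Stat 35:2313–2351

Chernozhukov V, Chetverikov D, Demirer M, Duflo E, Hansen C, Newey WK, Robins J (2018) Double/debiased machine learning for treatment and structural parameters. Econom J 21:C1–C68

Cohen A, Dahmen W, DeVore R (2002) Adaptive wavelet methods II: beyond the elliptic case. Found Comput Math 2:203–245

Datta A, Zou H (2017) CoCoLasso for high-dimensional error-in-variables regression. Ann Stat 45:2400–2426

Gleser LJ, Hwang JT (1987) The nonexistence of 100(1−α)% confidence sets of finite expected diameter in errors-in-variables and related models. Ann Stat 15:1351–1362

Javanmard A, Montanari A (2014) Confidence intervals and hypothesis testing for high-dimensional regression. J Mach Learn Res 15:2869–2909

Kulich M, Lin DY (2000) Additive hazards regression with covariate measurement error. J Am Stat Assoc 95:238–248

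Lin DY, Ying Z (1994) Semiparametric analysis of the additive risk model. Biometrika 81:61–71

Liu X (2026) What do survival data identify about individuals? Latent mechanisms and sharp identified sets. arXiv:2603.24276

Loh PL, Wainwright MJ (2012) High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. Ann Stat 40:1637–1664

Reiersøl O (1950) Identifiability of a linear relation between variables which are subject to error. Econometrica 18:375–389

Rudelson M, Zhou S (2017) Errors-in-variables models with dependent measurements. Electron J Stat 11:1699–1797

Schennach SM, Hu Y (2013) Nonparametric identification and semiparametric estimation of classical measurement error models without side information. J Am Stat Assoc 108:177–186

Schwarz M, Van Bellegem S (2010) Consistent density deconvolution under partially known error distribution. Stat Probab Lett 80:236–241

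van der Vaart AW, Wellner JA (1996) Weak Convergence and Empirical Processes. Springer, New York

Vaupel JW, Manton KG, Stallard E (1979) The impact of heterogeneity in individual frailty on the dynamics of mortality. Demography 16:439–454

Wang X, Huang J, Yin G, Huang J, Wu Y (2022) Double bias correction for high-dimensional sparse additive hazards regression with covariate measurement errors. Lifetime Data Anal. https://doi.org/10.1007/s10985-022-09568-2

Yan Y, Yi GY (2016) A class of functional methods for error-contaminated survival data under additive hazards models with replicate measurements. J Am Stat Assoc 111:684–695

Zhang C-H, Zhang SS (2014) Confidence intervals for low dimensional parameters in high dimensional linear models. J Roy Stat Soc B 76:217–242
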